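# What a Single Year Reveals in Spatio-Temporal Threshold Models with a Gaussian Nugget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what can be learned from a spatio-temporal process observed at many locations in one year only. The model is a first-order threshold autoregression for $p=1$ or $2$ species. Its noise is the sum of an unobserved, spatially continuous shock and a Gaussian nugget whose covariance is known up to scale. We assume that the regimes contract a common norm, have positive determinants and are in general position. Under fixed-domain asymptotics, the observations near a location then determine the autoregressive map up to translations. They also determine the shock of every earlier year, unless the second species has the same coefficients in all regimes. Under a further generic condition, a minimum distance estimator attains polynomial rates. On the other hand, $N$ locations cannot recover more than $O\{(\log N)^{p/(p+1)}\}$ years uniformly over bounded shocks. The published muskrat-mink models for western and central Canada fall on opposite sides of the criterion for recovering the past.

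KEY WORDS: Common shocks; Deconvolution; Fixed-domain asymptotics; Food chain interaction; Identifiability; Nugget effect; Space-for-time substitution; Threshold model.

## 1 Introduction

Zhang, Yao, Tong and Stenseth (2003) fitted threshold models (Tong, 1990) to 25 years of muskrat and mink data, and made up for the short series by pooling nearby posts. Their noise has a spatially continuous part and a nugget, and their theory attributes the gain from pooling to the nugget. It lets the numbers of years and of locations both grow. We ask how far the exchange of time for space can go. *Can a map from a single year reveal the temporal dynamics, and what happened in the years before?*

Ecologists know such attempts as space-for-time substitution (Pickett, 1989), and a negative answer is to be expected. No transition is observed. All nearby locations have lived through the same unobserved shocks, so their empirical distribution does not approach a stationary law. For linear Gaussian dynamics the answer is indeed negative (Remark 2 below).

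For the threshold models described in section 2, the answer is positive. The nugget spreads neighboring locations over the regimes, and each year the threshold cuts their distribution at a place that depends on the preceding shocks. Later noise blurs the cuts without erasing them. We show that they can be undone one year at a time, although the map, the nugget variance and all the shocks are unknown.

The closest work identifies dynamics from an equilibrium distribution. Dettling *et al.* (2023) and Recke and Hansen (2026) treated linear Gaussian and non-Gaussian systems, and Schwank and Drton (2026) treated diffusions with an acyclic drift structure. These results rest on a stationarity equation for the observed law, which is unavailable here. Away from equilibrium, Guan *et al.* (2026) identified gradient diffusions from a continuum of snapshots, or from three when the candidates are countable. None of these settings has unobserved common shocks. Such shocks are a recognized obstacle to cross-sectional inference (Andrews, 2005), and Hahn, Kuersteiner and Mazzocco (2020) overcame them by adding a long time series. We use one snapshot, taken out of equilibrium, and recover the shocks together with the dynamics. We know of no earlier result of this kind.

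Several of our tools are borrowed. Kivva *et al.* (2022) used analytic continuation to identify a Gaussian mixture, up to an affine map, from its piecewise affine image. Our first step is similar, and the main work is to remove the affine ambiguity, which hides the autoregressive coefficients. Identifying a noise variance from the roughness of the signal is familiar from Matias (2002). Gaussian deconvolution has logarithmic rates over the usual smoothness classes (Fan, 1991), while analyticity is known to speed up related problems (Goldenshluger, Tsybakov and Zeevi, 2006).

Section 2 sets out the model and the estimator, and section 3 states the results. Section 4 examines the fitted muskrat-mink models. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

Let $p\in\{1,2\}$. At each location $s\in\mathcal S\subset R^2$, a strictly stationary $R^p$-valued process satisfies

$$Z_t(s)=g\{Z_{t-1}(s);\theta(s)\}+\eta_t(s)+\sigma(s)\xi_t(s).\tag{2.1}$$

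We call $\eta_t$ the *shock* and $\sigma\xi_t$ the *nugget*. They correspond to $\varepsilon_{1,t}$ and $\varepsilon_{2,t}$ in Zhang *et al.* (2003). The map has $m\ge2$ regimes:

$$g(z)=g_j(z)\equiv A_jz+\beta_j\quad\text{on}\quad R_j=\{z:r_{j-1}<z_1\le r_j\},$$

where $-\infty=r_0<r_1<\dots<r_m=\infty$. The vector $\theta$ collects $\sigma$, the thresholds, the slopes $A_j$ and the intercepts $\beta_j$.

Put $S_j=g_j(R_j)$. The $2m-2$ points ($p=1$) or lines ($p=2$) that bound $S_1,\dots,S_m$ are the *edges*. We call $\theta$ *admissible* if

- $\sigma>0$, and the numbers $\det A_j$ are positive and distinct;
- the edges are distinct, so that in particular $g$ is discontinuous;
- for some norm and some $\rho<1$, $\|A_jz\|\le\rho\|z\|$ for all $j$ and $z$.

Let $\Theta$ be a known compact set of admissible parameters sharing $m$, the norm and $\rho$. We write $|\cdot|$ for the Euclidean norm and impose the following conditions.

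**C1** The fields $\eta_t(\cdot)$ are independent and identically distributed over $t$, with mean zero and $\sup_sE|\eta_t(s)|<\infty$. The $\xi_t(s)$ are $N(0,I)$, independent over $t$ and $s$, and independent of the shocks. The pair $(\eta_t,\xi_t)$ is independent of $\{(Z_u,\eta_u,\xi_u),\,u<t\}$.

**C2** $\theta(s)\in\Theta$ for all $s$. At the location $s_0$ of interest, for a known $\alpha\in(0,1]$,

$$|\theta(s)-\theta(s_0)|+E|\eta_t(s)-\eta_t(s_0)|\le C|s-s_0|^\alpha .$$

The law of the shocks is otherwise arbitrary and unknown. A nugget covariance known up to scale reduces to $\sigma^2I$ by a lower triangular change of coordinates.

### 2.2 Estimation

We observe only $Z_0(s_1),\dots,Z_0(s_N)$, at distinct nonrandom locations.

An *orbit* consists of an admissible $\theta$, vectors $(\eta_t)_{t\le0}$ and probability laws $(\mu_t)_{t\le0}$ with two properties. First, $\mu_t$ is the law of $g(Z)+\eta_t+\sigma\xi$ for independent $Z\sim\mu_{t-1}$ and $\xi\sim N(0,I)$. Second, for some $B<\infty$,

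$$|\eta_t|+\int|z|\,\mu_t(dz)\le B(1+t^2),\qquad t\le0.\tag{2.2}$$

Let $\mathcal O_B$ be the set of orbits with $\theta\in\Theta$ that satisfy (2.2). By Lemma 4 below, $\theta(s_0)$, the shocks $\eta_t(s_0)$ and the conditional laws of $Z_t(s_0)$ given the shocks almost surely form an orbit. We call it the true orbit. The observations near $s_0$ behave like a sample from its last law $\mu_0$.

Let $\gamma_V$ be the $N(0,V)$ density, and put

$$d(\mu,\nu)=\|\gamma_I*(\mu-\nu)\|_2,\qquad h=N^{-1/(2+2\alpha)},\qquad \epsilon_N=h^\alpha\log^2N.$$

Let $\mathbb P_N$ be the empirical law of the $Z_0(s_i)$ with $|s_i-s_0|\le h$. Take the least integer $B$ for which some orbit in $\mathcal O_B$ has $d(\mathbb P_N,\mu_0)\le\epsilon_N$. Our estimator is a measurably chosen minimizer of $d(\mathbb P_N,\mu_0)$ over that $\mathcal O_B$, and is arbitrary if no such $B$ exists. Hats denote quantities computed from it.

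## 3 Asymptotic properties

Two changes of an orbit obviously preserve $\mu_0$. We may add a vector to all intercepts and subtract it from all shocks. We may also translate every state before time 0 by $v$, replacing $g$ by $g(\cdot-v)+v$ and $\eta_0$ by $\eta_0-v$. Using these to make $\eta_0=\eta_{-1}=0$ turns the map and the remaining shocks into

$$G(z)=g(z+\eta_{-1}-\eta_0)+\eta_0,\qquad \zeta_k=\eta_{-k}-\eta_{-1},\quad k\ge2.$$

Let $\vartheta$ collect $\sigma$ and the thresholds, slopes and intercepts of $G$. Thus $\vartheta$ and the $\zeta_k$ are the most that $\mu_0$ could determine. The deciding condition is

$$p=1,\quad\text{or the second columns of }A_1,\dots,A_m\text{ are not all equal.}\tag{3.1}$$

**Theorem 1.** *Suppose that two orbits have the same $\mu_0$.*

*(i) They have the same $m$, $\sigma$ and $A_1,\dots,A_m$, and the graphs of their maps are translates of each other.*

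*(ii) If (3.1) holds, they have the same $\vartheta$, and the same $\zeta_k$ for every $k\ge2$.*

*Conversely, if an orbit violates (3.1), then for each $k\ge2$ there is another orbit with the same $\theta$ and $\mu_0$ but a different $\zeta_k$.*

For estimation we need enough locations near $s_0$.

**C3** For some $c_0>0$ and all large $N$, at least $c_0Nh^2$ locations lie within distance $h$ of $s_0$.

For rates we strengthen (3.1) to

$$p=1,\quad\text{or the second columns of }A_1\text{ and }A_m\text{ are linearly independent.}\tag{3.2}$$

**Theorem 2.** *Assume C1–C3 and let $N\to\infty$. Quantities without hats refer to the true orbit.*

*(i) The estimators of $\sigma$, $A_j$ and $r_j-r_1$ are consistent. Under (3.1), so are $\hat\vartheta$ and each $\hat\zeta_k$.*

*(ii) Under (3.2), there is a nonrandom $c\in(0,1)$ such that, for each fixed $k\ge2$,*

$$|\hat\vartheta-\vartheta|=O_P(\epsilon_N^{\,c}),\qquad|\hat\zeta_k-\zeta_k|=O_P(\epsilon_N^{\,c^k}).$$

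Although the whole past is retained under (3.1), some of it fades faster than exponentially.

**Theorem 3.** *For each admissible $\theta$ there are $C,c>0$ with the following property. For every $k\ge2$ there are two orbits with parameter $\theta$ whose shocks are bounded by 1, vanish outside $-2k<t\le-k$, and are at distance 2 in some year, and for which*

$$\|\mu_0-\tilde\mu_0\|_1\le C\exp(-ck^{1+1/p}).$$

*Consequently, if $K_N/(\log N)^{p/(p+1)}\to\infty$, no estimator of $(\zeta_2,\dots,\zeta_{K_N})$ from $N$ independent draws from $\mu_0$ is consistent in the maximum norm uniformly over shocks bounded by 1, even when $\theta$ is known.*

**Remark 1.** Under C1, $k^{-1}\sum_{i=2}^k\zeta_i\to-\eta_{-1}$ almost surely. Hence under (3.1) the law $\mu_0$ determines every earlier shock $\eta_t(s_0)$, $t\le-1$, and not only their differences. The current shock remains confounded with the position of the map.

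**Remark 2.** Both the threshold and the nugget matter. Take $p=1$ and $g(z)=\phi z$, with Gaussian shocks of covariance $(1-\phi^2)\Gamma$ and $\sigma^2=(1-\phi^2)\sigma_0^2$. The whole field $Z_0(\cdot)$ then has the same law for every $|\phi|<1$. If instead $\sigma=0$, and neither parameters nor shocks vary over space, all locations can carry the same value.

**Remark 3.** We do not claim that the exponents in Theorem 2 are optimal, or that the horizon in Theorem 3 is attained. The estimator shows what is statistically possible and is not offered as an algorithm.

## 4 Implications for the interaction between mink and muskrat

Models (5.1)–(5.2) of Zhang *et al.* (2003) have the form (2.1), with the log muskrat count as first coordinate and the log mink count as second. Each equation has its own threshold on the muskrat, so $m=3$, or $m=2$ if the two thresholds coincide. The rows of the fitted slope matrices are as follows.

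| Region | Muskrat, lower | Muskrat, upper | Mink, lower | Mink, upper |
|---|---|---|---|---|
| Western | (0.856, −0.226) | (1.009, −0.226) | (0.260, 0.478) | (0.182, 0.656) |
| Central | (0.848, −0.208) | (1.024, −0.208) | (0.220, 0.534) | (0.351, 0.534) |

The four possible determinants are 0.468, 0.541, 0.603 and 0.703 in the west, and 0.499, 0.526, 0.593 and 0.620 in the center. Let $W$ be the matrix of the form $x^2-xy+y^2$. In all eight cases $W-A'WA$ has a positive diagonal and determinant above 0.04, so the slopes contract a common norm. The edges are distinct outside a null set of intercepts. Apart from that set, both fitted models are admissible.

In the notation of that paper, (3.1) fails exactly when $a_2=a_5$ and $b_3=b_6$. These are two of the hypotheses tested in its Table 4. Both were retained for the central region, while the second was rejected for the western region, where (3.2) holds.

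Suppose that the fitted models and C1–C3 hold. Then in both regions one sufficiently dense map determines all the predation and self-regulation coefficients. In the west it also determines the shocks of all earlier years, because the self-regulation of the mink changes with the regime. In the center, a shock to the mink can be exactly canceled by the shocks of the next year. These are statements about the models, and we do not suggest that 81 posts would suffice in practice.

## Appendix – Proofs

We identify laws with their densities. We write $L_*\mu$ for the image of $\mu$ under $L$, $\mathcal F$ for the Fourier transform, and $\gamma=\gamma_{\sigma^2I}$. Tildes refer to a second orbit. Constants may change between occurrences. The small constants $a,c>0$ depend only on $\Theta$ and on the slopes of the orbit under study. The constant $C$ may also depend on $B$ and on anything else held fixed.

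### A.1 Preliminary bounds

For an orbit in $\mathcal O_B$, let $(Z_t)_{t\le0}$ be the corresponding Markov chain, with marginals $\mu_t$ and innovations $\xi_t$. Iterating $\|g(z)\|\le\rho\|z\|+C$ and using (2.2) gives

$$|Z_t|\le C_t+K\sum_{i\ge0}\rho^i|\xi_{t-i}|,$$

where $K$ depends only on $\Theta$. By Cauchy–Schwarz, $\sum_{t=-k}^0|Z_t|^2\le C_k+\sum_uw_u|\xi_u|^2$, with summable weights $w_u\le2K^2(1-\rho)^{-2}$. Hence, with $a$ independent of $k$,

$$E\exp\Big(a\sum_{t=-k}^0|Z_t|^2\Big)\le C_k.\tag{A.1}$$

Now $\mu_t(x)=E\gamma\{x-g(Z_{t-1})-\eta_t\}$ and $|\gamma(x+iy)|=\gamma(x)e^{|y|^2/2\sigma^2}$. So $\mu_t$ is entire, and for fixed $t$, uniformly over $\mathcal O_B$,

$$|\mu_t(x+iy)|\le Ce^{-a|x|^2+|y|^2/a},\qquad \mu_t(x)\ge C^{-1}e^{-|x|^2/a}.\tag{A.2}$$

Also $\mathcal F\mu_t$ and each of its derivatives are $O(e^{-a|\omega|^2})$.

If $|\mathcal Fw(\omega)|\le Ce^{-a|\omega|^2}$ and $0<V\le I/a$, then

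$$\|w\|_2+\|w\|_\infty\le C\|\gamma_V*w\|_2^{\,c},\tag{A.3}$$

with $c$ depending only on $a$. Indeed, splitting the Fourier integrals at radius $R$ bounds the left side by $C(e^{R^2/a}\|\gamma_V*w\|_2+e^{-aR^2/2})$, and we optimize over $R$.

Finally, $\mathcal O_B$ is compact under coordinatewise convergence, with weak convergence for the laws. Tightness follows from (2.2). The recursion passes to the limit because the first coordinates have uniformly bounded densities, so no limit puts mass on a threshold. The distance $d$ is weakly continuous by Plancherel's theorem.

### A.2 Proof of Theorem 1

In this subsection we number the regimes by increasing determinant and ignore the boundaries of sets. The bounds above apply to any single orbit, with $\Theta=\{\theta\}$. For fixed $t$,

$$\mu_t=\gamma*\nu,\qquad \nu=\sum_jf_j1_{S_j+\eta_t},\qquad f_j=(g_j+\eta_t)_*\mu_{t-1},$$

where each $f_j$ is positive and entire.

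**Lemma 1.** *If $\mu_t=L_*\tilde\mu_t$ with $L(z)=\pm z+b$, then $\sigma=\tilde\sigma$ and $m=\tilde m$. Moreover $f_j=L_*\tilde f_j$ and $S_j+\eta_t=L(\tilde S_j+\tilde\eta_t)$ for all $j$.*

*Proof.* Take a boundary point of $S_j+\eta_t$ lying on no other translated edge. Near it, $\nu$ equals $f_j1_{S_j+\eta_t}$ plus an entire function, so $\nu$ jumps. If $\sigma<\tilde\sigma$, division of Fourier transforms would make $\nu$ a Gaussian convolution, hence continuous. By symmetry $\sigma=\tilde\sigma$, and so $\nu=L_*\tilde\nu$.

The discontinuities of $\nu$ locate the translated edges. Across each, the two analytic expressions for $\nu$ differ by $\pm f_j$. Positivity determines both $f_j$ and the side on which $S_j+\eta_t$ lies. The values $\sup f_j=\sup\mu_{t-1}/\det A_j$ are distinct, so they group the edges by regime and order the regimes. ∎

Lemma 1 gives $\mu_{t-1}$ only up to an affine map. To fix that map we use a feature of the tails which the shocks cannot change. Define

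$$H_\mu(\omega)=\limsup_{u\to\infty}u^{-2}\log\int e^{u\omega'z}\mu(dz).$$

This is positively homogeneous of degree two. The Gaussian factor of $\mu_0$ and (A.1) give

$$a|\omega|^2\le H_{\mu_0}(\omega)\le|\omega|^2/a.\tag{A.4}$$

**Lemma 2.** *Orbits with the same $\theta$ have the same $H_{\mu_0}$. In particular $H_{\mu_{-1}}=H_{\mu_0}$.*

*Proof.* Fix $\omega$, $\delta>0$ and $q>1$. Choose $k$ with $ak\delta^2>|\omega|^2/a$, and put $\Omega_i=\{|Z_{-i}|\le\delta u\}$ for $1\le i\le k$. By (A.1), the probability that no $\Omega_i$ occurs is at most $Ce^{-ak\delta^2u^2}$, and $Ee^{2u\omega'Z_0}\le Ce^{u^2|\omega|^2/a}$. By Cauchy–Schwarz, that event contributes $O(1)$ to $Ee^{u\omega'Z_0}$.

The density of $(Z_{-i},\dots,Z_0)$ under the first orbit, relative to the second, is $(\mu_{-i}/\tilde\mu_{-i})(Z_{-i})\Lambda_i$. Since the two maps agree, $\log\Lambda_i$ is affine in the Gaussian innovations of the second chain. Thus $\Lambda_i$ has all moments. On $\Omega_i$ the first factor is at most $Ce^{\delta^2u^2/a}$ by (A.2). Hölder's inequality gives

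$$E(e^{u\omega'Z_0};\Omega_i)\le Ce^{\delta^2u^2/a}\big(\tilde Ee^{qu\omega'Z_0}\big)^{1/q}.$$

Hence $H_{\mu_0}(\omega)\le\delta^2/a+qH_{\tilde\mu_0}(\omega)$. Let $\delta\downarrow0$ and $q\downarrow1$, and exchange the orbits. The last claim follows because an orbit stopped at time $-1$ is again an orbit. ∎

*Part (i).* Put $L_j=(g_j+\eta_0)^{-1}\circ(\tilde g_j+\tilde\eta_0)$, with linear part $M_j$. By Lemma 1,

$$(L_j)_*\tilde\mu_{-1}=\mu_{-1},\qquad L_j\tilde R_j=R_j.$$

The second identity makes $M_j$ triangular, so its eigenvalues are real. The first, with Lemma 2 and $\mu_0=\tilde\mu_0$, gives $H_{\mu_0}(M_j'\omega)=H_{\mu_0}(\omega)$. By (A.4), all positive and negative powers of $M_j$ are bounded. Therefore $M_j$ is diagonalizable with eigenvalues $\pm1$. As $\det M_j>0$ and $p\le2$, we get $M_j=\pm I$.

Lemma 1 now applies at time $-1$ and gives $L_j(\tilde S_i+\tilde\eta_{-1})=S_i+\eta_{-1}$ for all $i$. From time 0 we know that $\tilde S_i$ is a translate of $S_i$. Some $S_i$ is a half-space, so $M_j=-I$ is impossible. Each $L_j$ is therefore a translation, necessarily by the difference $v$ between the means of $\mu_{-1}$ and $\tilde\mu_{-1}$. Thus

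$$R_j=\tilde R_j+v,\qquad \tilde g(z)+\tilde\eta_0=g(z+v)+\eta_0,\tag{A.5}$$

which proves (i).

*Part (ii).* Stop both orbits at time $-1$ and add $v$ to $\tilde\eta_{-1}$, so that their last laws agree. The preceding argument gives a vector $w$ with

$$R_j=\tilde R_j+w,\qquad\tilde g(z)+\tilde\eta_{-1}+v=g(z+w)+\eta_{-1}.$$

Comparing with (A.5), the first coordinate of $w-v$ is zero and $A_j(w-v)$ does not depend on $j$. By (3.1), $w=v$. Subtraction then gives $v=(\eta_{-1}-\eta_0)-(\tilde\eta_{-1}-\tilde\eta_0)$. Hence $\tilde G=G$ and $\tilde\lambda_1=\lambda_1$, where

$$\lambda_i=\text{the law of }Z_{-i}+\eta_0-\eta_{-1},\qquad i=1,2.$$

Define the *reduced orbit* by deleting year $-1$. It has parameter $\theta$, shocks $(\dots,\eta_{-3},\eta_{-2},\eta_0)$ and laws $(\dots,\mu_{-3},\mu_{-2},\lambda_1)$. The two reduced orbits again have the same last law, so we may repeat the argument. After $k-1$ reductions, $G$ has become $G(\cdot+\zeta_k)$. Its intercepts exceed those of $G$ by $A_j\zeta_k$, so $\tilde\zeta_k=\zeta_k$.

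*The converse.* Let $e_2=(0,1)'$, and suppose that $A_je_2=v$ for all $j$. Then $v\neq0$ and $g(z+e_2)=g(z)+v$. Add $e_2$ to $\eta_{-k-1}$ and subtract $v$ from $\eta_{-k}$. This changes $\zeta_k$, but no law other than $\mu_{-k-1}$. ∎

### A.3 Stability

We return to numbering the regimes by their thresholds.

**Proposition 1.** *Fix an orbit in $\mathcal O_B$ satisfying (3.2). For every other orbit in $\mathcal O_B$,*

$$|\tilde\vartheta-\vartheta|+d(\tilde\lambda_1,\lambda_1)\le C\,d(\tilde\mu_0,\mu_0)^c.$$

The proof uses the following lemma, which extracts one regime from a blurred density.

**Lemma 3.** *Let $\nu,\tilde\nu$ be probability densities bounded by $C$. Let $f,\tilde f$ be entire and satisfy the first bound in (A.2). Suppose that, for a unit vector $e$, some $\kappa\in(0,1)$ and all $R\ge R_0$, we have $\nu=f$ and $\tilde\nu=\tilde f$ on the ball with center $Re$ and radius $2\kappa R$. If $aI\le V\le I/a$ and $\tilde V$ is close enough to $V$, then*

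$$\|\gamma_V*f-\gamma_{\tilde V}*\tilde f\|_2\le C\|\gamma_V*\nu-\gamma_{\tilde V}*\tilde\nu\|_2^{\,c},$$

*where $c$ depends only on $a$ and $\kappa$.*

*Proof.* Apply the two-constants theorem (Ransford, 1995, §4.3) to a slit disc. It gives $\delta=\delta(\kappa)\in(0,1)$ with this property: a function holomorphic and bounded by $M$ on $|z|\le3$, and bounded by $M_0\le M$ on $[-\kappa,\kappa]$, is bounded by $M_0^\delta M^{1-\delta}$ on $|z|\le2$.

Choose $\tau\le a/2$ with $\delta\kappa^2/(4\tau)\ge1+9/a$. Put $U=\tau I$ and $\tilde U=U+\tilde V-V$. For $\tilde V$ near $V$ we have $\tau I/2\le\tilde U\le2\tau I$. Let

$$w=\gamma_U*\nu-\gamma_{\tilde U}*\tilde\nu,\qquad F=\gamma_U*f-\gamma_{\tilde U}*\tilde f.$$

The norm on the right side of the lemma is $\epsilon=\|\gamma_{V-U}*w\|_2$, which we may take to be small. By (A.3), $\|w\|_\infty\le C\epsilon^{c}$. Define $R$ by $e^{-\kappa^2R^2/4\tau}=\epsilon^c$, or let $R\to\infty$ below if $\epsilon=0$. On the ball with center $Re$ and radius $\kappa R$, a Gaussian tail bound gives $|F-w|\le Ce^{-\kappa^2R^2/4\tau}$. The same bound therefore holds for $|F|$ there.

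For any real unit vector $v$, the function $z\mapsto F(Re+Rzv)$ is bounded by $Ce^{9R^2/a}$ on $|z|\le3$. Hence

$$|F(x)|\le C\exp\{-\delta\kappa^2R^2/(4\tau)+9R^2/a\}\le Ce^{-R^2},\qquad x\in R^p,\ |x|\le R.$$

As $F$ has Gaussian tails, $\|F\|_2\le Ce^{-cR^2}$, which is a constant times a positive power of $\epsilon$. Convolving with $\gamma_{V-U}$ completes the proof. ∎

*Proof of Proposition 1.* Put $\epsilon=d(\tilde\mu_0,\mu_0)$. The left side is bounded on $\mathcal O_B$, so we may take $\epsilon$ small. By compactness and Theorem 1, $\tilde\vartheta$ is then as close to $\vartheta$ as we wish.

In this proof the branches $G_j$, the sets $S_j$ and the edges are those of $G$. Put $\lambda_0=\mu_0$ and

$$P\lambda=\gamma*G_*\lambda,\qquad Q\lambda=\gamma*(G_1)_*\lambda.$$

Then $\lambda_0=P\lambda_1$ and $\lambda_1=P\lambda_2$, and likewise with tildes. By (A.3), $\|\tilde\lambda_0-\lambda_0\|_2\le C\epsilon^c$.

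*Step 1: extracting the first regime.* For $p=1$ take $e=-1$. For $p=2$, (3.2) says that the inward normals $n_1,n_m$ of $S_1,S_m$ are independent. Take $e$ with $n_1'e>0>n_m'e$ and parallel to no edge. For small $\kappa$ and large $R$, the balls of Lemma 3 lie in $S_1$ and miss the other $S_j$. This persists for $\tilde\vartheta$ near $\vartheta$. So the lemma applies to $\nu=G_*\lambda_1$ and $f=(G_1)_*\lambda_1$.

Next, $Q\lambda_1=\gamma_V*(G_1\circ G)_*\lambda_2$ with $V=\sigma^2(I+A_1A_1')$. The lemma applies again, in the direction of $A_1e$, with $f=(G_1\circ G_1)_*\lambda_2$. The two applications give

$$\|\tilde Q^i\tilde\lambda_i-Q^i\lambda_i\|_2\le C\epsilon^c,\qquad i=1,2.\tag{A.6}$$

*Step 2: reduction to finitely many unknowns.* We have $\mathcal F(Q^i\lambda)(\omega)=e^{q_i(\omega)}\mathcal F\lambda\{(A_1')^i\omega\}$, where $q_i$ is a quadratic polynomial depending smoothly on $\vartheta$. The equation $\tilde Q^i\lambda_i^*=Q^i\lambda_i$ is therefore solved by

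$$\mathcal F\lambda_i^*(\omega)=e^{(q_i-\tilde q_i)(D\omega)}\,\mathcal F\lambda_i\{(A_1')^iD\omega\},\qquad D=(\tilde A_1')^{-i}.$$

For $\tilde\vartheta$ in a Euclidean neighborhood of $\vartheta$, this function and all its derivatives in $(\omega,\tilde\vartheta)$ have Gaussian decay. So $\lambda_i^*$ is a Schwartz function that depends smoothly on $\tilde\vartheta$ and equals $\lambda_i$ at $\vartheta$. It and its $\tilde\vartheta$-derivatives are entire.

By (A.6) and (A.3), $\|\tilde\lambda_i-\lambda_i^*\|_2\le C\epsilon^c$. Consider

$$\Psi(\tilde\vartheta)=(\tilde P\lambda_1^*-\lambda_0,\ \tilde P\lambda_2^*-\lambda_1^*),$$

which depends on the second orbit only through $\tilde\vartheta$. We have $\Psi(\vartheta)=0$. Since $\tilde P$ is uniformly bounded on $L^2$, also $\|\Psi(\tilde\vartheta)\|_2\le C\epsilon^c$.

Integrals of $\Psi$ against Schwartz functions are smooth in $\tilde\vartheta$. We show below that the distributional derivative of $\Psi$ at $\vartheta$ is injective. Finitely many of these integrals then have an injective Jacobian, whence $|\tilde\vartheta-\vartheta|\le C\epsilon^c$. As $\|\lambda_1^*-\lambda_1\|_2\le C|\tilde\vartheta-\vartheta|$, the proposition follows.

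*Step 3: the first component.* Let dots denote derivatives in a direction $\dot\vartheta$ with $\dot\Psi=0$. Write $\nu=G_*\lambda_1=\sum f_j1_{S_j}$. Convolution with $\gamma$ is injective on tempered distributions, so

$$\sigma\dot\sigma\,\Delta\nu+\sum_Ev_Ef_{j(E)}\delta_E+\sum_j\dot f_j1_{S_j}=0.$$

Here $E$ runs over the edges, $j(E)$ is the regime of $E$, $v_E$ is its outward normal velocity, and $\delta_E$ is its surface measure.

Only the first term contains a normal derivative of $\delta_E$, with coefficient $\sigma\dot\sigma f_{j(E)}$. So $\dot\sigma=0$. The remaining singular terms give $v_E=0$. Comparing the analytic expressions on the two sides of an edge then gives $\dot f_j=0$ for every $j$. Since $f_j=(G_j)_*\lambda_1$, this means

$$\dot\lambda_1^*=\operatorname{div}(u_j\lambda_1),\qquad u_j=A_j^{-1}\dot G_j.\tag{A.7}$$

*Step 4: the second component.* Fix $j$, and write $u(z)=u_j(z)=Mz+b$. Now let $\nu=G_*\lambda_2$. From (A.7), $\lambda_1=\gamma*\nu$ and $z\gamma=-\sigma^2\nabla\gamma$, we get

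$$\dot\lambda_1^*=\gamma*\operatorname{div}(u\nu-\sigma^2M\nabla\nu).$$

Because $\dot\sigma=0$ and all $v_E=0$, the derivative of $\tilde P\lambda_2^*$ is the convolution of $\gamma$ with a bounded function. It equals $\dot\lambda_1^*$, so $\operatorname{div}(u\nu-\sigma^2M\nabla\nu)$ has no singular part.

Let $E$ be an edge with inward unit normal $n$, across which $\nu$ jumps by $f>0$. The coefficient of the normal derivative of $\delta_E$ gives $n'Mn=0$. If $p=1$, then $M=0$, and the coefficient of $\delta_E$ gives $b=0$.

If $p=2$, let $J$ be the rotation by a right angle, and put $l=Jn$ and $\chi=n'Ml$. The coefficient of $\delta_E$ gives

$$(n'u)f=\sigma^2(\chi+l'Mn)\,\partial_lf\quad\text{on }E.$$

Multiply by $n'u$ and integrate by parts along $E$. Since $\partial_l(n'u)=\chi$ and $\det M=-\chi\,l'Mn$,

$$\frac{\int_E(n'u)^2f}{\int_Ef}=\sigma^2(\det M-\chi^2).\tag{A.8}$$

Also $M'n=\chi Jn$, so $n$ is an eigenvector of $J'M'$ with eigenvalue $\chi$. The edges of $S_1$ and $S_m$ supply two independent eigenvectors, and therefore $\det M=\chi_1\chi_m$.

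Add (A.8) for these two edges. The left side is nonnegative, and the right side is $-\sigma^2(\chi_1-\chi_m)^2$. Hence $n'u$ vanishes on both edges. It follows that $\chi_1=\chi_m=0$, then that $M=0$, and then that $b=0$.

Thus $\dot G_j=0$ for every $j$. As the edges do not move, neither do the thresholds, and $\dot\vartheta=0$. ∎

### A.4 Proof of Theorem 2

Let $\mu_t(s)$ be the conditional law of $Z_t(s)$ given all the shocks.

**Lemma 4.** *Under C1 and C2, the $Z_0(s_i)$ are conditionally independent given the shocks, and the true orbit is almost surely an orbit. Moreover $E\|\mu_0(s)-\mu_0(s_0)\|_1\le Ch^\alpha\log N$ whenever $|s-s_0|\le h$.*

*Proof.* Iterating (2.1) and using stationarity gives $\sup_sE|Z_t(s)|<\infty$. Divide the left side of (2.2) by $1+t^2$ and sum over $t$. The sum has finite mean, so (2.2) holds for a finite random $B$. The recursion for $\mu_t(s)$ follows from C1.

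We next use the coupling argument of Hairer and Mattingly (2011). Run two chains at $s$ with the same shocks, coupling their Gaussian transitions maximally at each step. The chance of meeting in one step does not involve the shock, and is bounded below on bounded sets. The sum $W$ of the norms $\|\cdot\|$ of the two states satisfies $E(W_{t+1}\mid\text{past})\le\rho W_t+C$.

For small $b>0$, the variable $(1+bW_t)1\{\text{not yet met}\}$ therefore contracts in conditional mean by a factor $\rho_1<1$, uniformly in $s$. To see this, use the drift inequality when $W_t\ge2C/(1-\rho)$, and the chance of meeting otherwise.

Let $\mu^{(k)}(s)$ be the conditional law at time 0 of a chain started from $N(0,I)$ at time $-k$. Given the shocks and all the $Z_{-k}(s_i)$, the $Z_0(s_i)$ are independent. By the coupling, their laws are within $C\rho_1^k$ of $\mu^{(k)}(s_i)$ in expected total variation. So their joint law given the shocks alone is within $CN\rho_1^k$ of the product of the $\mu^{(k)}(s_i)$. Letting $k\to\infty$ proves conditional independence. The same argument gives $E\|\mu_0(s)-\mu^{(k)}(s)\|_1\le C\rho_1^k$.

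Finally, the transitions from $z$ at $s$ and at $s_0$ differ in total variation by at most

$$C\{h^\alpha(1+|z|)+|\eta_t(s)-\eta_t(s_0)|\},$$

unless $z_1$ lies between corresponding thresholds. That exception has probability $O(h^\alpha)$, since $z_1$ has a bounded density. Telescoping over $k$ steps gives $E\|\mu^{(k)}(s)-\mu^{(k)}(s_0)\|_1\le Ckh^\alpha$. Take $k$ to be a large multiple of $\log N$. ∎

By Lemma 4 and C3,

$$E\,d(\mathbb P_N,\mu_0)\le C\{(Nh^2)^{-1/2}+h^\alpha\log N\}=o(\epsilon_N).$$

The true orbit lies in $\mathcal O_{B^*}$ for a finite random integer $B^*$ that does not depend on $N$. With probability tending to one, it meets the tolerance $\epsilon_N$. The estimated orbit then also lies in $\mathcal O_{B^*}$, and $d(\hat\mu_0,\mu_0)\le2\epsilon_N$. Compactness and Theorem 1 give (i).

Proposition 1 gives the rate for $\hat\vartheta$. Its constant $C$ is random but finite and free of $N$, and its exponent is nonrandom. It also bounds the distance between the last laws of the two reduced orbits by $C\epsilon_N^c$. Reduction preserves $\theta$ and only enlarges $B$, so the proposition can be applied again with the same exponent. After $k$ applications, the intercepts of $G(\cdot+\zeta_k)$ are estimated with error $O_P(\epsilon_N^{c^k})$. Subtracting the first intercept of $G$ and multiplying by $A_1^{-1}$ proves (ii). ∎

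### A.5 Proof of Theorem 3

We combine a bound on singular values with the antipodal argument used in the theory of widths (Pinkus, 1985). Let $P\mu=\gamma*g_*\mu$ act on the real space $\mathcal H=L^2(e^{b\|z\|^2}dz)$, with $b>0$ small. It is unitarily equivalent to the operator on $L^2$ with kernel

$$K(x,y)=e^{b\|x\|^2/2}\,\gamma\{x-g(y)\}\,e^{-b\|y\|^2/2}.$$

Since $\|x\|^2\le\rho\|y\|^2+C\{1+|x-g(y)|^2\}$, we have $K(x,y)\le Ce^{-c(|x|^2+|y|^2)}$.

Restrict $K$ to $|x|,|y|\le R$. Replace the factor $e^{x'g(y)/\sigma^2}$ of the Gaussian by its Taylor polynomial of degree $\lceil DR^2\rceil$, with $D$ a large constant. The resulting operator has rank $O(R^{2p})$, and the Hilbert–Schmidt error is $O(e^{-cR^2})$. Thus the singular values satisfy $\mathsf s_i(P)\le C\exp(-ci^{1/p})$.

Horn's (1950) inequality states that $\prod_{i\le k}\mathsf s_i(ST)\le\prod_{i\le k}\mathsf s_i(S)\mathsf s_i(T)$ for compact operators. It gives

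$$\mathsf s_k(P^k)\le\Big\{\prod_{i\le k}\mathsf s_i(P^k)\Big\}^{1/k}\le\prod_{i\le k}\mathsf s_i(P)\le C\exp(-ck^{1+1/p}).$$

So $P^k$ lies within this distance of an operator $F$ of rank at most $k-1$.

For $x$ on the boundary of $[-1,1]^k$, let the shocks in the years $-2k<t\le-k$ have first coordinates $x_1,\dots,x_k$. Set all other coordinates and shocks to zero. For $t\le-2k$, let $\mu_t$ be the invariant law of $P$, which exists and has a finite mean by the contraction in the proof of Lemma 4. This defines an orbit with $\mu_0^x=P^k\mu_{-k}^x$.

Stopped at time $-k$, all these orbits lie in one $\mathcal O_B$. By (A.2) and dominated convergence, $\mu_{-k}^x$ is bounded in $\mathcal H$ uniformly in $k$ and $x$, and is continuous in $x$. By the Borsuk–Ulam theorem, a continuous map from the boundary of the cube to $R^{k-1}$ agrees at some antipodal pair. So $F\mu_{-k}^x=F\mu_{-k}^{-x}$ for some $x$, and

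$$\|\mu_0^x-\mu_0^{-x}\|_1\le C\|(P^k-F)(\mu_{-k}^x-\mu_{-k}^{-x})\|_{\mathcal H}\le C\exp(-ck^{1+1/p}).$$

For $k=\lfloor K_N/2\rfloor$, the total variation distance between the laws of the two samples tends to zero, while the two values of some $\zeta_i$ with $i\le K_N$ are at distance 2. No estimator can be consistent for both. ∎
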